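\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Convex order and OT by a telescoping sum]{A telescoping proof of the optimal transport characterization of convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C(\mu,\rho)$ be the supremum of $\int\langle x,z\rangle\,d\pi$ over couplings $\pi$ of $\mu$ and $\rho$. For probability measures $\mu,\nu$ on $\R^d$ with finite first moments, Wiesel and Zhang proved that the infimum of $\int f\,d\nu-\int f\,d\mu$ over convex $1$-Lipschitz $f$ equals the infimum of $C(\nu,\rho)-C(\mu,\rho)$ over probability measures $\rho$ on the unit ball. We give an elementary proof of this identity which uses neither Kantorovich duality nor the theorems of Brenier and Strassen. The convex function that duality used to supply is replaced by an explicit one, obtained by turning a sample from $\mu$ into a sample from $\nu$ one point at a time.
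\end{abstract}

\maketitle

\section{Introduction and main result}

Throughout, $\mu$ and $\nu$ belong to the set $\mathcal{P}_1(\R^d)$ of probability measures on $\R^d$ with finite first moment. The convex order $\mu\preceq_c\nu$ is the requirement that $\int f\,d\mu\le\int f\,d\nu$ for every convex $f:\R^d\to\R$. It can also be tested with measures in place of functions, by means of the optimal transport (OT) functional
\begin{align*}
C(\mu,\rho):=\sup_{\pi\in\Pi(\mu,\rho)}\int\langle x,z\rangle\,\pi(dx,dz),
\end{align*}
where $\Pi(\mu,\rho)$ is the set of couplings. Write $\mathcal{C}^1(\R^d)$ for the convex $1$-Lipschitz functions on $\R^d$ and $\mathcal{P}^1(\R^d)$ for the probability measures on the closed unit ball.\footnote{The open ball gives the same infimum in \eqref{eq:main}, because dilating $\rho$ by $t>0$ multiplies $C(\cdot,\rho)$ by $t$.} This note gives a simpler proof of the following result of \citet[Theorem 1.1]{WZ}.

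\begin{theorem}[Wiesel--Zhang]\label{thm:main}
For all $\mu,\nu\in\mathcal{P}_1(\R^d)$,
\begin{align}\label{eq:main}
\inf_{f\in\mathcal{C}^1(\R^d)}\left(\int f\,d\nu-\int f\,d\mu\right)
=\inf_{\rho\in\mathcal{P}^1(\R^d)}\big(C(\nu,\rho)-C(\mu,\rho)\big).
\end{align}
\end{theorem}

Comparing the signs of the two sides gives the characterization of convex order.

\begin{corollary}\label{cor:order}
We have $\mu\preceq_c\nu$ if and only if $C(\mu,\rho)\le C(\nu,\rho)$ for every boundedly supported probability measure $\rho$. When $\mu,\nu$ have finite second moments, this inequality can be written with the $2$-Wasserstein distance as
\begin{align*}
\mathcal{W}_2(\nu,\rho)^2-\mathcal{W}_2(\mu,\rho)^2\le\int|y|^2\,\nu(dy)-\int|x|^2\,\mu(dx).
\end{align*}
\end{corollary}

For compactly supported measures these results go back to \citet{Carlier}, whose approach is through Toland duality; see also \citet[Theorem 1]{DSM}. The inequality ``$\ge$'' in \eqref{eq:main} is the easy one: given $f$, take for $\rho$ the law under $\mu$ of a subgradient of $f$. The difficulty is to produce a convex function from a given $\rho$. Wiesel and Zhang take an optimal Kantorovich potential for $C(\nu,\rho)$. They control it by Brenier's theorem when $\mu,\nu$ are equivalent to Lebesgue measure, and then remove this assumption by approximation.

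The shortest earlier argument that we know is due to \citet{AP}. It proves the second-moment form of Corollary \ref{cor:order}, not the identity \eqref{eq:main}. Like \citet{AJ}, it takes the hard direction from the martingale coupling theorem of \citet{Strassen}. One can also reach \eqref{eq:main} quickly by quoting Kantorovich duality alone, or the convex Kantorovich--Rubinstein formula of \citet{GRST}. On each of these routes the main work is done inside the quoted theorem.

Our proof needs no such theorem, because the convex function can be written down. Let $X_1,X_2,\ldots\sim\mu$ and $Y_1,Y_2,\ldots\sim\nu$ be mutually independent. For $\rho\in\mathcal{P}^1(\R^d)$ put
\begin{align}
F_n(x_1,\dots,x_n)&:=C\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\rho\Big),\label{eq:F}\\
f_n(x)&:=\sum_{k=1}^n\E\,F_n(Y_1,\dots,Y_{k-1},x,X_{k+1},\dots,X_n).\label{eq:f}
\end{align}
Each summand is convex and $1/n$-Lipschitz. The difference $\int f_n\,d\nu-\int f_n\,d\mu$ telescopes, and it tends to $C(\nu,\rho)-C(\mu,\rho)$ by the law of large numbers. This is the whole proof of ``$\le$''.

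The ingredients are known. Exchanging one variable at a time is the method of \citet{Lindeberg}, and is the usual way to show that convex order passes to independent products; see \citet{MS}. Convexity of the maximal correlation as a function of a random vector is familiar from the theory of risk measures \citep{Ruschendorf}. The closest use of sampling is the tensorization principle of \citet{Liu}, presented in \citet[Section 3]{vH}, which writes a functional like $C$ as a limit of expected suprema over i.i.d.\ samples. There it serves to compare subgaussian with Gaussian processes, and convex order is then deduced by the easy direction. What is new here, as far as we know, is the combination \eqref{eq:f} and the resulting proof of the hard direction.

Section \ref{sec:dis} illustrates the functions $f_n$. Section \ref{sec:proof} contains the complete proof and relies on none of the works cited above.

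\section{Discussion and consequences of the construction}\label{sec:dis}

The first function is linear: $f_1(x)=\langle x,\int z\,\rho(dz)\rangle$. It therefore compares the means of $\mu$ and $\nu$. The second can already compare their spread.

\begin{example}
Let $d=1$ and $\rho=\frac12(\delta_{-1}+\delta_1)$. Then $F_2(x_1,x_2)=\frac12|x_1-x_2|$, so
\begin{align*}
f_2(x)=\frac12\int|x-y|\,\mu(dy)+\frac12\int|x-y|\,\nu(dy)
\end{align*}
is the average of the potential functions of $\mu$ and $\nu$. It satisfies
\begin{align*}
\int f_2\,d\nu-\int f_2\,d\mu=\frac12\big(\E|Y_1-Y_2|-\E|X_1-X_2|\big).
\end{align*}
\end{example}

In general, if $C(\nu,\rho)<C(\mu,\rho)$, then $\int f_n\,d\nu<\int f_n\,d\mu$ for all large $n$, by \eqref{eq:telescope} below. A convex function with this property is the payoff needed for the calendar spread arbitrage in \citet[Section 5]{WZ}. Formula \eqref{eq:f} provides one from transport values alone, with no transport map to estimate and no regularity assumption on $\mu$ or $\nu$.

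\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We write $u_*m$ for the image of a measure $m$ under a map $u$. The functional $C$ is symmetric, and it is finite when one argument has a finite first moment and the other has bounded support. Since simple functions are dense in $L^1(\mu;\R^d)$, for every $\epsilon>0$ there is a Borel map $q:\R^d\to\R^d$ such that
\begin{align}\label{eq:q}
V:=q(\R^d)\text{ is finite}\qquad\text{and}\qquad\int|x-q(x)|\,\mu(dx)\le\epsilon.
\end{align}
We use two standard facts about $C$ and include their proofs; compare \citet[Section 3.2]{WZ} and \citet[Lemmas 3.2 and 3.3]{vH}. The first is a change of variables.

\begin{lemma}\label{lem:change}
Let $(S,m)$ be a probability space, $u\in L^1(m;\R^d)$ and $\beta\in\mathcal{P}_1(\R^d)$. If $u$ is bounded or $\beta$ has bounded support, then
\begin{align}\label{eq:change}
C(u_*m,\beta)=\sup_{\gamma\in\Pi(m,\beta)}\int\langle u(s),z\rangle\,\gamma(ds,dz).
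\end{align}
In particular, for $\rho\in\mathcal{P}^1(\R^d)$ the map $u\mapsto C(u_*m,\rho)$ is convex and $1$-Lipschitz on $L^1(m;\R^d)$.
\end{lemma}

\begin{proof}
The map $(s,z)\mapsto(u(s),z)$ sends $\Pi(m,\beta)$ into $\Pi(u_*m,\beta)$. It is onto, since the coupling $(u_*m)(dx)\,\pi_x(dz)$ is the image of $m(ds)\,\pi_{u(s)}(dz)$.\footnote{In every application below, either $u$ is the identity and \eqref{eq:change} is the definition of $C$, or $u$ has finite range and $\pi_x$ is an elementary conditional probability.} This proves \eqref{eq:change}. For $\beta=\rho$ we have $|z|\le1$, so the right-hand side is a supremum of linear functionals of $u$ of norm at most one.
\end{proof}

Fix $\rho\in\mathcal{P}^1(\R^d)$. Taking $m$ uniform on $\{1,\dots,n\}$ and $u(i)=x_i$ shows that
\begin{align}\label{eq:Fprop}
F_n\text{ is convex, and is $1/n$-Lipschitz in each of its $n$ arguments.}
\end{align}
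In particular, all evaluations of $F_n$ at the $X_i$, the $Y_i$ or fixed points are integrable random variables. The second fact is a law of large numbers.

\begin{lemma}\label{lem:lln}
As $n\to\infty$, we have $\E F_n(X_1,\dots,X_n)\to C(\mu,\rho)$, and likewise $\E F_n(Y_1,\dots,Y_n)\to C(\nu,\rho)$.
\end{lemma}

\begin{proof}
It suffices to treat $\mu$. Take $q$ as in \eqref{eq:q}, and set $\mu_n:=\frac1n\sum_{i\le n}\delta_{X_i}$, $p_n:=q_*\mu_n$ and $p:=q_*\mu$. Let $m$ be a coupling of $p_n$ and $p$ that leaves their common mass in place. Bounding $|v-w|$ by $|v|+|w|$ on the remaining mass gives $\int|v-w|\,m(dv,dw)\le\sum_{v\in V}|v|\,|p_n(v)-p(v)|$. Apply the Lipschitz bound of Lemma \ref{lem:change} to the maps $\mathrm{id},q$ under $\mu_n$, to the two coordinates under $m$, and to $q,\mathrm{id}$ under $\mu$. This yields
\begin{align*}
|C(\mu_n,\rho)-C(\mu,\rho)|\le\int|x-q(x)|\,(\mu_n+\mu)(dx)+\sum_{v\in V}|v|\,|p_n(v)-p(v)|.
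\end{align*}
The frequency $p_n(v)$ has mean $p(v)$ and variance at most $1/n$. Hence the right-hand side has expectation at most $2\epsilon+n^{-1/2}\sum_{v\in V}|v|$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: from measures to functions}

Let $\rho\in\mathcal{P}^1(\R^d)$ and define $f_n$ by \eqref{eq:f}. By \eqref{eq:Fprop}, each of its $n$ summands is convex and $1/n$-Lipschitz, so $f_n\in\mathcal{C}^1(\R^d)$. Put
\begin{align*}
a_k:=\E F_n(Y_1,\dots,Y_k,X_{k+1},\dots,X_n),\qquad 0\le k\le n.
\end{align*}
By independence and Fubini's theorem, the $k$th summand of $f_n$ has integral $a_k$ under $\nu$ and $a_{k-1}$ under $\mu$. Therefore Lemma \ref{lem:lln} gives
\begin{align}\label{eq:telescope}
\int f_n\,d\nu-\int f_n\,d\mu=\sum_{k=1}^n(a_k-a_{k-1})=a_n-a_0\longrightarrow C(\nu,\rho)-C(\mu,\rho).
\end{align}
Since $\rho$ was arbitrary, ``$\le$'' holds in \eqref{eq:main}.

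\subsection{Proof of Theorem \ref{thm:main}: from functions to measures}

This is the subgradient argument of \citet{WZ} and \citet{AP}, run with finitely many subgradients and without any optimality statement.

Let $f\in\mathcal{C}^1(\R^d)$ and take $q$ as in \eqref{eq:q}. Choose a subgradient $z_v$ of $f$ at each $v\in V$, and set $T(x):=z_{q(x)}$. As $f$ is $1$-Lipschitz, $|T|\le1$, so $\rho:=T_*\mu\in\mathcal{P}^1(\R^d)$. For all $x,y\in\R^d$,
\begin{align*}
f(y)\ge f(q(x))+\langle T(x),y-q(x)\rangle\ge f(x)+\langle T(x),y-x\rangle-2|x-q(x)|.
\end{align*}
Integrating against $\gamma\in\Pi(\mu,\nu)$ and taking the supremum, we obtain
\begin{align*}
\int f\,d\nu-\int f\,d\mu
&\ge\sup_{\gamma\in\Pi(\mu,\nu)}\int\langle T(x),y\rangle\,\gamma(dx,dy)-\int\langle T(x),x\rangle\,\mu(dx)-2\epsilon\\
&\ge C(\nu,\rho)-C(\mu,\rho)-2\epsilon.
\end{align*}
The last step holds because the supremum equals $C(\nu,\rho)$ by \eqref{eq:change}, and $(\mathrm{id},T)_*\mu$ is a coupling of $\mu$ and $\rho$. Since $f$ and $\epsilon$ were arbitrary, ``$\ge$'' holds in \eqref{eq:main}, and the theorem is proved. \qed

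\subsection{Proof of Corollary \ref{cor:order}}

Every convex function on $\R^d$ is an increasing limit of maxima of finitely many affine functions, and these maxima are convex and Lipschitz. By scaling and monotone convergence, $\mu\preceq_c\nu$ thus holds exactly when the left-hand side of \eqref{eq:main} is nonnegative. By dilating $\rho$, the right-hand side is nonnegative exactly when $C(\mu,\rho)\le C(\nu,\rho)$ for all boundedly supported $\rho$. The Wasserstein form follows from
\begin{align*}
\mathcal{W}_2(\alpha,\rho)^2:=\inf_{\pi\in\Pi(\alpha,\rho)}\int|x-z|^2\,d\pi=\int|x|^2\,d\alpha+\int|z|^2\,d\rho-2C(\alpha,\rho),
\end{align*}
applied to $\alpha=\mu$ and $\alpha=\nu$. \qed

\end{document}
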